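\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\,\mathcal{U}_I\,}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Prescribed Performance Control for Full Signal Temporal Logic:\\
$n+1$ Feedback Laws for Fully Actuated Systems of Dimension $n\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prescribed performance control of fully actuated nonlinear systems of dimension $n\ge 2$, with unknown drift and bounded disturbances, under arbitrary signal temporal logic formulas with continuous predicates. Call an initial state feasible if a bounded Lipschitz trajectory starting there has its robustness in a prescribed open interval. For every compact set of feasible states, we construct $n+1$ memoryless, time-varying, locally Lipschitz feedback laws such that each of these states is handled by one law, without switching. If the input matrix is known, the laws also meet any strict input budget that can be met in open loop, up to the size of the disturbance and drift error. For negation-free formulas with convex predicate sets and $D$ disjunctions, $\min(n,D)+1$ laws suffice when only a lower robustness bound is imposed. Both counts are optimal in the worst case.
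\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{maler} expresses timed tasks for dynamical systems, and its robust semantics \cite{fainekos,donze} measure the margin by which a task is met. Prescribed performance control (PPC) \cite{ppc08,ppc14}, like funnel control \cite{funnel}, confines an error to a time-varying set without a model of the drift. Lindemann, Verginis, and Dimarogonas \cite{source} connected the two. For a fully actuated system and a given initial state, their main theorem places the robustness in a prescribed interval. The formula has to be a sequence of $N$ always- or eventually-tasks with concave robustness functions. The controller is hybrid, has $N+1$ discrete states, and recomputes its parameters at each jump.

Later work has enlarged the class of formulas, using funnels \cite{nahs}, control barrier functions \cite{cbf,wiltz,yu,peng}, and graphs of convex sets \cite{gcs}. Rousseas and Dimarogonas \cite{operator} obtain necessary and sufficient conditions for nested formulas from reachability value functions, which require known dynamics. The closest result is that of Das, Choudhury, and Jagtap \cite{stt}. They fit a tube to an arbitrary formula over a finite horizon and keep an unknown fully actuated system inside it. Their guarantee is conditional on the success of a scenario program. It covers the initial states in one box and does not prescribe an input bound.

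For a single initial state, it is well known that one can plan a trajectory and track it inside a funnel \cite{kdf}. A set of initial states can be covered by a library of funnels \cite{lqr}, but the controller then has to remember which funnel is in use, and the library grows with the task. We ask how many continuous feedback laws are needed to serve a whole set of feasible states. For fully actuated systems of dimension $n\ge2$ and compact sets of feasible states, we prove the following.
\begin{itemize}
\item For every STL formula, $n+1$ laws suffice (Theorem~\ref{th:main}). Nesting, negation, until, unbounded intervals, and nonconcave or nonsmooth continuous predicates are allowed. The feasibility condition is necessary. If the input matrix is known, the peak input stays below any strictly feasible open-loop budget plus the size of the disturbance and drift error.
\item For negation-free formulas with convex predicate sets and $D$ disjunctions, $D+1$ laws suffice, provided that there is no input budget and no upper robustness bound (Theorem~\ref{th:convex}). In this setting, a single law handles the fragment of \cite{source}, even with overlapping and arbitrarily nested tasks.
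\item For each $D\le n$, a formula with affine predicates and $D$ disjunctions needs $D+1$ laws (Theorem~\ref{th:lower}). Neither continuous dynamic controllers nor hysteresis switching among memoryless laws reduce this number.
\end{itemize}
To our knowledge, no bound on the number of laws that is independent of the formula was known. The minimality studied in \cite{su} concerns a different quantity, the number of switches of a given switched system.

Counting continuous rules is the idea behind Farber's topological complexity \cite{farber}. His rules are open-loop paths, which may cross, whereas the trajectories of one feedback law may not. We use classical tools from dimension theory: covers by $n+1$ families of disjoint sets \cite{ostrand}, and a covering argument related to the Hex theorem \cite{gale}. Our constructions start from finitely many open-loop plans, and we make no claim about the cost of finding them.

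Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} states the problem. Section~\ref{sec:tube} gives the control law for one tube. Sections~\ref{sec:main} and~\ref{sec:convex} treat arbitrary formulas and convex predicates, respectively. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $|\cdot|_\infty$ for the maximum norm. For a function $v$ of time and $T\in(0,\infty]$, let $\|v\|_T$ be the essential supremum of $\|v(t)\|$ over $[0,T)$. A matrix $g$ of full row rank has the right inverse $g^\dagger:=g^\top(gg^\top)^{-1}$.

\subsection{Signals and Systems}
A \emph{signal} is a bounded continuous map $\R_{\ge0}\to\R^n$. Distances between signals are uniform distances. The plant is
\begin{equation}\label{eq:sys}
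\dot x=f(x)+g(x)u+w,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $w$ is measurable and bounded, with an unknown bound. The designer knows only a nominal pair $(\hat f,\hat g)$.

\begin{assumption}\label{as:1}
The maps $f,g,\hat f,\hat g$ are locally Lipschitz, and $\nu^\top g(x)\hat g(x)^\top\nu>0$ for all $x$ and all $\nu\ne0$.
\end{assumption}

In particular, $\hat g$ has full row rank. The choice $\hat f=0$, $\hat g=g$ gives the plants of \cite{source}. Taking for $\hat g$ the identity matrix gives those of \cite{stt}, where $g$ is unknown and has a positive definite symmetric part.

A \emph{feedback law} is a locally Lipschitz map $u:\Omega\to\R^m$ on a relatively open set $\Omega\subseteq\R^n\times\R_{\ge0}$. If $(x_0,0)\in\Omega$, the closed loop has a unique maximal solution on an interval $[0,t_{max})$. If $t_{max}<\infty$, the graph of this solution leaves every compact subset of $\Omega$ \cite[Appendix C]{sontag}.

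\subsection{Signal Temporal Logic (STL)}
A predicate $\mu$ has the form $h(x)\ge0$ with a continuous function $h:\R^n\to\R$. Formulas are given by
\[
\phi::=\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid F_I\phi\mid\phi_1\U\phi_2,
\]
where $I\subseteq\R_{\ge0}$ is a nonempty closed interval, possibly unbounded or a single point. The robustness \cite{donze} is
\begin{align*}
\rho^\mu(x,t)&:=h(x(t)),\qquad \rho^{\neg\phi}:=-\rho^\phi,\\
\rho^{\phi_1\wedge\phi_2}&:=\min(\rho^{\phi_1},\rho^{\phi_2}),\\
\rho^{F_I\phi}(x,t)&:=\sup_{t_1\in t+I}\rho^\phi(x,t_1),\\
\rho^{\phi_1\U\phi_2}(x,t)&:=\sup_{t_1\in t+I}\min\Big(\rho^{\phi_2}(x,t_1),\\
&\hspace{2.4cm}\inf_{t_2\in[t,t_1]}\rho^{\phi_1}(x,t_2)\Big).
\end{align*}
Disjunction and $G_I:=\neg F_I\neg$ are derived as usual. Positive robustness implies satisfaction, and negative robustness implies violation. The next fact is standard, see \cite{fainekos}.

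\begin{lemma}\label{lem:cont}
For every formula $\phi$, compact $Q\subset\R^n$, and $\omega>0$, there is $\delta>0$ with the following property. If two signals $x,y$ with values in $Q$ are within distance $\delta$, then $|\rho^\psi(x,t)-\rho^\psi(y,t)|\le\omega$ for all $t$ and all subformulas $\psi$ of $\phi$.
\end{lemma}
\begin{proof}
For the finitely many predicates, this is uniform continuity on $Q$. Negations, minima, suprema, and infima preserve the inequality.
\end{proof}

\subsection{Prescribed Performance Control (PPC)}
PPC keeps a normalized error in a fixed set by means of a gain that diverges at the boundary. We take this set to be a polytope.

\begin{definition}\label{def:tube}
Let $P=\{\xi\in\R^n\mid a_i^\top\xi<1,\ i=1,\dots,N\}$ be bounded. Let $c$ be a Lipschitz signal, and let $\gamma:\R_{\ge0}\to\R$ be Lipschitz and bounded with $\inf\gamma>0$. The \emph{tube} $(P,c,\gamma)$ is the set of all $(x,t)$ such that
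\[
\xi(x,t):=\frac{x-c(t)}{\gamma(t)}\in P .
\]
Its \emph{section} at time $t$ is $c(t)+\gamma(t)P$.
\end{definition}

\section{Casting STL Control into a Covering Problem}\label{sec:problem}

Fix a formula $\phi$ and numbers $r<\rho_{max}\le\infty$. As in \cite{source}, the objective is
\begin{equation}\label{eq:band}
r<\rho^\phi(x,0)<\rho_{max}.
\end{equation}
We add an input budget $\bar u\in(0,\infty]$, imposed up to a time $T\in(0,\infty]$. The smallest input that gives the nominal plant the velocity $v$ at the state $x$ has norm
\[
E(x,v):=\|\hat g^\dagger(x)(v-\hat f(x))\| .
\]

\begin{definition}\label{def:plan}
A \emph{plan} is a Lipschitz signal $y$ that satisfies \eqref{eq:band} and $J(y):=\|E(y,\dot y)\|_T<\bar u$. A state is \emph{feasible} if some plan starts there.
\end{definition}

For $\bar u=\infty$, feasibility does not involve the dynamics.

\begin{definition}\label{def:serve}
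A feedback law \emph{serves} $x_0$ if the following holds for all $f,g$ satisfying Assumption~\ref{as:1} and all bounded $w$. The closed-loop solution from $x_0$ exists on $\R_{\ge0}$, the state and the input are bounded, and \eqref{eq:band} holds. If $g=\hat g$, then also
\begin{equation}\label{eq:budget}
\|u\|_T<\bar u+\|d\|_T,
\end{equation}
where $d:=g^\dagger(x)\big(f(x)-\hat f(x)+w\big)$.
\end{definition}

Only feasible states can be served, by a feedback law or by any other controller. Indeed, the closed-loop trajectory for $(f,g,w)=(\hat f,\hat g,0)$ is a plan.

\begin{problem}\label{pr:1}
Given a compact set $K$ of feasible states, find as few feedback laws as possible such that each state in $K$ is served by one of them.
\end{problem}

The law is selected at time zero and is never changed. Its index is all that the controller stores about the past.

\begin{example}\label{ex:1}
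Let $K=[-2,2]^n$, $1\le D\le n$, and
\begin{align}\label{eq:hard}
\phi_D:=\bigwedge_{i=1}^D\Big(&\big((x_i\le1)\wedge G_{[1,2]}(x_i\le-1)\big)\notag\\
&\vee\big((x_i\ge-1)\wedge G_{[1,2]}(x_i\ge1)\big)\Big).
\end{align}
Each of $D$ coordinates has to commit to a side that is compatible with its initial value. One law for each combination of sides gives $2^D$ laws. We will see that the right number is $D+1$.
\end{example}

Our solution has three parts. Theorem~\ref{th:tube} keeps the state in one tube. The laws of pairwise disjoint tubes form a single feedback law, since the current state and time reveal which tube is in use. Theorems~\ref{th:main} and~\ref{th:convex} arrange all necessary tubes into a few disjoint families. Theorem~\ref{th:lower} shows that fewer families do not suffice.

\section{Control Law for a Single Tube}\label{sec:tube}

Consider a tube $(P,c,\gamma)$ and let $R:=\sup_{\xi\in P}\|\xi\|$. Let $\beta(s):=\max(0,s)^2/(1-s)$ for $s<1$, let $\alpha(t):=\min(t,1)$, and define
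\begin{align*}
B(\xi)&:=\textstyle\sum_{i=1}^N\beta(a_i^\top\xi),\\
V(x,t)&:=\alpha(t)B(\xi(x,t)),\qquad \epsilon:=\ln\max(1,V).
\end{align*}
The control law is $u:=0$ where $V\le1$, and
\begin{equation}\label{eq:law}
u(x,t):=-\epsilon(x,t)\,\frac{\hat g(x)^\top\nabla B(\xi(x,t))}{\|\hat g(x)^\top\nabla B(\xi(x,t))\|}
\end{equation}
where $V>1$. Like the law in \cite{source}, it is a scalar gain times $\hat g^\top$ times a gradient. The invariance argument below is the usual one in PPC. The normalization and the factor $\alpha$ are there to obtain an input bound that is uniform over the whole initial section.

\begin{theorem}\label{th:tube}
Let Assumption~\ref{as:1} hold. Then \eqref{eq:law} is a feedback law on the tube. From every $x_0$ in the initial section, the closed-loop solution exists and stays in the tube for all $t\ge0$, and $V$ and $u$ are bounded along it. If $g=\hat g$, then $\|u\|_T\le\|\Xi\|_T$, where
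\begin{equation}\label{eq:Xi}
\Xi:=\|g^\dagger(x)(f(x)+w-\dot c)\|+R\|g^\dagger(x)\|\,(|\dot\gamma|+N\gamma).
\end{equation}
\end{theorem}
\begin{proof}
Step A: The derivative $\beta'$ is locally Lipschitz. For $0<s<1$ we have $s\beta'(s)=s^2(2-s)/(1-s)^2\ge\beta(s)^2$, and both sides vanish for $s\le0$. Hence
\begin{equation}\label{eq:grad}
R\|\nabla B\|\ge\xi^\top\nabla B\ge\textstyle\sum_i\beta(a_i^\top\xi)^2\ge B^2/N .
\end{equation}
The fraction in \eqref{eq:law} is therefore defined and locally Lipschitz where $V>0$. Since $\epsilon$ is locally Lipschitz and vanishes where $V\le1$, the law is locally Lipschitz on the tube.

Step B: Consider the maximal solution on $[0,t_{max})$. Along it, $V$ is locally Lipschitz in time and starts at $0$. Where $V>1$, put $\nu:=\nabla B/\|\nabla B\|$. There $1/\alpha<B$, so \eqref{eq:grad} gives $\dot\alpha B/(\alpha\|\nabla B\|)\le NR$. With $\gamma\dot\xi=\dot x-\dot c-\dot\gamma\xi$, we obtain almost everywhere on $\{V>1\}$
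\begin{align}\label{eq:Vdot}
\frac{\gamma\dot V}{\alpha\|\nabla B\|}\le{}&\nu^\top(f+w-\dot c)+R(|\dot\gamma|+N\gamma)\notag\\
&-\epsilon\,\frac{\nu^\top g\hat g^\top\nu}{\|\hat g^\top\nu\|}.
\end{align}
All sections lie in one compact set. Hence the first line on the right is at most some $k_1>0$, and the last fraction is at least some $k_0>0$. Thus $\dot V\le0$ almost everywhere on $\{\epsilon>k_1/k_0\}$, and $\|u\|=\epsilon\le k_1/k_0$ on $[0,t_{max})$.

If $t_{max}<\infty$, then $B=V/\alpha$ is bounded on $[t_{max}/2,t_{max})$. The sublevel sets of $B$ are compact in $P$, so the graph of the solution stays in a compact subset of the tube. This is a contradiction, and $t_{max}=\infty$.

Step C: Let $g=\hat g$. The last fraction in \eqref{eq:Vdot} then equals $\|g^\top\nu\|$. For every $z\in\R^n$ we have $\nu^\top z=(g^\top\nu)^\top g^\dagger z\le\|g^\top\nu\|\|g^\dagger z\|$. The case $z=\nu$ gives $1\le\|g^\top\nu\|\|g^\dagger\|$. The right side of \eqref{eq:Vdot} is thus at most $\|g^\top\nu\|(\Xi-\epsilon)$. As in Step B, $\epsilon\le\|\Xi\|_T$ on $[0,T)$.
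\end{proof}

\section{Control Strategy for Arbitrary Formulas}\label{sec:main}

Plans from different initial states may meet, and on an unbounded horizon they may do so infinitely often. We first show that they can be kept uniformly apart by a change that is small in both position and velocity.

\begin{lemma}\label{lem:sep}
Let $n\ge2$ and $\eta>0$. Let $z_1,\dots,z_M:[\tau,\infty)\to\R^n$ be bounded and Lipschitz, with distinct values at $\tau$. There are Lipschitz maps $e_j$ with $e_j(\tau)=0$, $\|e_j\|\le\eta$, and $\|\dot e_j\|\le\eta$ such that, for all $i\ne j$,
\[
\inf_{t\ge\tau}\|(z_i+e_i)(t)-(z_j+e_j)(t)\|>0 .
\]
\end{lemma}
\begin{proof}
We may take $\tau=0$. Consider first one bounded curve $z$ with $z(0)\ne0$ and Lipschitz constant $L\ge\eta$. We construct $e$, with the stated bounds, such that $\inf\|z+e\|>0$.

The map $e$ interpolates linearly between values $e(k)=v_k$ at the integers, where $v_0=0$ and $\|v_k\|\le\eta/2$. This gives the bounds on $e$ and $\dot e$. Put $s:=\min(\|z(0)\|,\eta/4)$ and $\lambda_0:=s/(4L)$. We maintain the inequality $\|z(k)+v_k\|\ge s$, which holds for $k=0$.

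Suppose that $v_k$ has been chosen. For any admissible $v_{k+1}$, we have $\|z+e\|\ge s-2L\lambda_0=s/2$ on $[k,k+\lambda_0]$. For $\lambda\in[\lambda_0,1]$,
\begin{align*}
(z+e)(k+\lambda)&=\lambda\big(v_{k+1}-\Gamma_k(\lambda)\big),\\
\Gamma_k(\lambda)&:=-\big(z(k+\lambda)+(1-\lambda)v_k\big)/\lambda .
\end{align*}
As $z$ is bounded, $\Gamma_k$ has a Lipschitz constant $C$ on $[\lambda_0,1]$ that is independent of $k$. The $\sigma$-neighborhood of its image is covered by at most $C/\sigma+2$ balls of radius $2\sigma$. Since $n\ge2$, we can fix $\sigma>0$, independently of $k$, so that these balls have less than half the volume of the ball $\{\|v\|\le\eta/2\}$. The ball of radius $s$ about $-z(k+1)$ has at most a quarter of that volume. Choose $v_{k+1}$ outside all of these balls. This maintains the inequality, and we obtain $\inf\|z+e\|\ge\min(s/2,\lambda_0\sigma)$.

Now treat the pairs $i<j$ one at a time. Apply the construction to the current difference of the $j$th and $i$th curves, and add the result to the $j$th curve. Each time, replace $\eta$ by a number that is at most $\eta/M^2$ and less than half of every separation achieved so far. The earlier separations then remain positive.
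\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold and let $n\ge2$. Let $\phi$ be any formula and $K$ any compact set of feasible states. There are $\ell>0$ and feedback laws $u_1,\dots,u_{n+1}$, each given by \eqref{eq:law} on finitely many pairwise disjoint tubes, such that $u_q$ serves every $x_0\in K$ that has no coordinate in
\[
Z_q:=2\ell\Big(\mathbb Z+\frac q{n+1}\Big).
\]
Consequently:
\begin{enumerate}
\item every state in $K$ is served by one of the $n+1$ laws;
\item for $k\le n$, the states in $K$ that are served by none of $u_1,\dots,u_k$ lie in finitely many affine subspaces of dimension $n-k$.
\end{enumerate}
If $K$ is a single point, one tube suffices, also for $n=1$.
\end{theorem}
\begin{proof}
Step A makes the margins of the plans uniform and fixes the constants. Step B builds the tubes, Step C verifies Definition~\ref{def:serve}, and Step D counts the laws.

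Step A: For each $\bar p\in K$, choose a plan $\bar y$ from $\bar p$. By Lemma~\ref{lem:cont} and the uniform continuity of $E$ on compact sets, there is $\delta_{\bar p}>0$ such that every signal within $3\delta_{\bar p}$ of $\bar y$ satisfies \eqref{eq:band}, and
\[
\sup\{J(\bar y+v)\mid v\in\R^n,\ \|v\|\le2\delta_{\bar p}\}<\bar u .
\]
Cover $K$ by finitely many open balls with centers $\bar p$ and radii $\delta_{\bar p}$, and let $\delta$ be the smallest of these radii. Every $p$ with $\dist(p,K)\le\delta$ is within $2\delta_{\bar p}$ of one of the centers $\bar p$. Put $y_p:=\bar y+p-\bar p$. Then $y_p(0)=p$, and there are a finite $\bar u'<\bar u$, a closed ball $Q$, and $L>0$ such that, for all these $p$:
\begin{itemize}
\item every signal within $\delta$ of $y_p$ has values in $Q$ and satisfies \eqref{eq:band};
\item $J(y_p)\le\bar u'$, $\|\dot y_p\|\le L$, and $\|\hat f\|\le L$ on $Q$.
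\end{itemize}
Fix $\kappa>0$ with $\bar u'+2\kappa<\bar u$. Choose $\eta\in(0,1]$ so small that
\begin{equation}\label{eq:eta1}
(2+\sqrt n)\eta\le\delta,\quad \sqrt n(1+2n)\eta\max_Q\|\hat g^\dagger\|\le\kappa,
\end{equation}
and that
\begin{equation}\label{eq:eta2}
E(x,v)\le E(x',v')+\kappa
\end{equation}
whenever $x,x'\in Q$, $\|v'\|\le L$, $\|x-x'\|\le(2+\sqrt n)\eta$, and $\|v-v'\|\le\eta$. Let $\Lambda$ be a Lipschitz constant of $\hat f$ on $Q$ in the maximum norm. Choose $\tau\in(0,1]$ with $2L\tau\le\eta$ and $\Lambda\tau\le1/2$, and set $\ell:=\eta\tau$.

Step B: Fix $q$. The points with no coordinate in $Z_q$ form disjoint open cubes of side $2\ell$. Let $p_1,\dots,p_M$ be the centers of those that meet $K$. Then $\dist(p_j,K)\le\sqrt n\,\ell\le\delta$, so $y_j:=y_{p_j}$ is defined.

The cubes first move with the nominal drift while they shrink. For $t\le\tau$, put $c_j(t):=p_j+t\hat f(p_j)$. Then $\|c_j-y_j\|\le2L\tau\le\eta$ on $[0,\tau]$. For $i\ne j$ we have $|p_i-p_j|_\infty\ge2\ell$, and therefore
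\begin{align}\label{eq:early}
|c_i(t)-c_j(t)|_\infty&\ge2\ell(1-\Lambda t)\notag\\
&\ge\max\big(2(\ell-\eta t),\ell\big),\quad t\le\tau .
\end{align}
In particular, the points $c_j(\tau)$ are distinct. For $t\ge\tau$, apply Lemma~\ref{lem:sep} to $z_j:=y_j+c_j(\tau)-y_j(\tau)$ and put $c_j:=z_j+e_j$. Then $\|c_j-y_j\|\le2\eta$ at all times, and $\|\dot c_j-\dot y_j\|\le\eta$ for almost all $t>\tau$.

Choose $\gamma_\infty\in(0,\ell/2]$ such that $|c_i-c_j|_\infty\ge2\gamma_\infty$ on $[\tau,\infty)$ for all $i\ne j$. Let
\[
\gamma(t):=\max(\ell-\eta t,\gamma_\infty),\qquad P:=(-1,1)^n .
\]
By \eqref{eq:early}, and since $\gamma=\gamma_\infty$ after $\tau$, we have $|c_i-c_j|_\infty\ge2\gamma$ at all times. The tubes $(P,c_j,\gamma)$ are therefore pairwise disjoint, and their initial sections are the chosen cubes. Define $u_q$ by \eqref{eq:law} on each of them. The tubes are relatively open, so $u_q$ is a feedback law on their union.

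Step C: Let $x_0$ lie in the $j$th cube. By Theorem~\ref{th:tube}, the solution stays in the $j$th tube and the input is bounded. Hence $\|x-y_j\|\le(2+\sqrt n)\eta\le\delta$ at all times, and \eqref{eq:band} holds by Step A.

Let $g=\hat g$. Here $R=\sqrt n$, $N=2n$, $|\dot\gamma|\le\eta$, and $\gamma\le\eta$. Thus \eqref{eq:Xi} and \eqref{eq:eta1} give
\[
\Xi\le\|d\|+E(x,\dot c_j)+\kappa .
\]
For $t<\tau$, apply \eqref{eq:eta2} with $(x',v')=(p_j,\hat f(p_j))$. This is allowed because $\|x-p_j\|\le(1+\sqrt n)\eta$, and it gives $E(x,\dot c_j)\le\kappa$. For almost all $t\in(\tau,T)$, apply \eqref{eq:eta2} with $(x',v')=(y_j,\dot y_j)$, which gives $E(x,\dot c_j)\le\bar u'+\kappa$. So $\|u\|_T\le\bar u'+2\kappa+\|d\|_T$, and \eqref{eq:budget} follows.

Step D: The sets $Z_1,\dots,Z_{n+1}$ are pairwise disjoint. If $x_0\in K$ is served by none of $u_1,\dots,u_k$, it has $k$ different coordinates that lie in $Z_1,\dots,Z_k$, respectively. This is impossible for $k=n+1$. For $k\le n$, it confines $x_0$ to finitely many affine subspaces of dimension $n-k$, because $K$ is bounded.

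Finally, if $K=\{x_0\}$, take $q$ such that $x_0$ has no coordinate in $Z_q$. Then $M=1$, and Lemma~\ref{lem:sep}, the only place where $n\ge2$ was used, is not needed.
\end{proof}

\begin{remark}
Whenever the hybrid strategy of \cite{source} achieves \eqref{eq:band} from $x_0$ with bounded signals, its trajectory is a plan for $\bar u=\infty$. Theorem~\ref{th:main} then gives the same two-sided guarantee with one continuous law. Moreover, for $\rho_{max}=\infty$, the margin $r$ can be any number that some Lipschitz signal exceeds within the budget from each point of $K$. No robustness is lost to smoothing.
\end{remark}

\begin{remark}
The coefficient of $\|d\|_T$ in \eqref{eq:budget} cannot be lowered. Take $\dot x=u+w$, $\phi=F_{[1,1]}(x_1\ge1)$, $r=0$, and $T=1$. The origin is feasible for every $\bar u>1$. Against a constant disturbance of size $\bar w$ in the negative $x_1$-direction, every satisfying input has $\|u\|_T\ge1+\bar w$.
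\end{remark}

The recursion of \cite{ppc14}, which is applied to tubes in \cite{ras}, carries the result over to plants of higher order without increasing the number of laws. Consider
\begin{equation}\label{eq:chain}
\dot x^i=f_i(x^1,\dots,x^i)+g_i(x^1,\dots,x^i)x^{i+1}+w_i
\end{equation}
for $i=1,\dots,s$, where $x^i\in\R^n$ and $x^{s+1}:=u$. The unknown maps $f_i,g_i$ are locally Lipschitz, each $g_i+g_i^\top$ is positive definite, and the $w_i$ are bounded.

\begin{corollary}
Let $n\ge2$ and let $\phi$ be a formula in $x^1$. Consider a compact set of initial states of \eqref{eq:chain} whose components $x^1$ are feasible for $\bar u=\infty$. There are $n+1$ feedback laws, independent of $f_i,g_i,w_i$, such that from each of these states one law achieves \eqref{eq:band} with bounded state and input.
\end{corollary}
\begin{proof}
Let $v_1:=u_q(x^1,t)$ be a law from Theorem~\ref{th:main}, with $\hat f=0$ and $\hat g$ the identity. For $i\ge2$, put $e_i:=x^i-v_{i-1}$ and $v_i:=-e_i/(\bar e_i^2-\|e_i\|^2)$, and apply $u:=v_s$. Since $v_1=0$ at $t=0$, the constants $\bar e_2,\dots,\bar e_s$ can be chosen successively so that $\|e_i(0)\|<\bar e_i$ on the compact set. Put $e_{s+1}:=0$.

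Consider the maximal solution with $x^1$ in its tube and $\|e_i\|<\bar e_i$. The term $g_1e_2$ acts as a bounded disturbance, so $V$ is bounded by Theorem~\ref{th:tube} and $\xi$ stays in a compact subset of $P$. As $v_1$ is a locally Lipschitz function of $(\xi,\alpha)$, it is bounded and Lipschitz in time.

Suppose that $v_1,\dots,v_{i-1}$ are bounded and Lipschitz in time. Then $x^1,\dots,x^i$ are bounded, and $\dot e_i$ equals $g_iv_i$ plus a bounded term. Hence $\|e_i\|$ decreases whenever it is close to $\bar e_i$, so it stays away from $\bar e_i$. Thus $v_i$ is bounded and Lipschitz in time as well. By induction, the solution exists for all times and is bounded. Since $x^1$ stays in its tube, \eqref{eq:band} holds.
\end{proof}

\section{Control Strategy for Convex Predicates}\label{sec:convex}

In this section, $\rho_{max}=\bar u=\infty$, and $\phi$ is given by
\begin{equation}\label{eq:frag}
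\phi::=\mu\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid G_I\phi\mid F_I\phi\mid\phi_1\U\phi_2 .
\end{equation}

\begin{assumption}\label{as:2}
For each predicate function $h$ of $\phi$, the set $\{x\mid h(x)>r\}$ is convex.
\end{assumption}

This includes the fragment of \cite{source}, where each non-temporal formula has a concave robustness function and can be read as one predicate. We assume that no interval equals $\{0\}$, since such operators can be removed without adding disjunctions.

We first identify the predicates that matter at the initial instant. The \emph{nodes} of $\phi$ are the occurrences of its subformulas. The \emph{immediate children} of a node are both arguments of $\wedge$ or $\vee$, the argument of $G_I$ if $0\in I$, and the left argument of $\mathcal U_I$. Other nodes have none.

Define $H_\mu:=h$ and $H_{\psi_1\vee\psi_2}:=\max(H_{\psi_1},H_{\psi_2})$. For every other node $\psi$, let $H_\psi$ be the minimum of $H_{\psi'}$ over its immediate children $\psi'$, with $\min\emptyset=\infty$. By induction,
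\begin{equation}\label{eq:H}
\rho^\psi(x,t)\le H_\psi(x(t)),
\end{equation}
so $H_\phi>r$ at feasible states.

For a state $p$ with $H_\phi(p)>r$, let $A(p)$ be the smallest set of nodes that contains the root and, with each node, all of its immediate children $\psi$ with $H_\psi(p)>r$. A disjunction in $A(p)$ has at least one child in $A(p)$. Every other node in $A(p)$ has all its immediate children in $A(p)$. For a set $A$ of this form, let $\rank A$ be the number of disjunctions with both children in $A$, and let
\[
C_A:=\{x\mid h(x)>r\text{ for all predicates in }A\}.
\]
The set $C_A$ is open and convex, and $p\in C_{A(p)}$.

\begin{lemma}\label{lem:rank}
If $A=A(p)$ and $x\in C_A$, then $H_\phi(x)>r$, and either $A(x)=A$ or $\rank A(x)>\rank A$.
\end{lemma}
\begin{proof}
Induction from the leaves gives $H_\psi(x)>r$ for all $\psi\in A$. Hence $A\subseteq A(x)$. If the inclusion is strict, some node of $A(x)\setminus A$ has its parent in $A$. This parent must be a disjunction whose other child lies in $A$. It counts towards $\rank A(x)$ but not towards $\rank A$.
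\end{proof}

The next lemma says that a plan may be entered by an arbitrary short transient inside $C_A$.

\begin{lemma}\label{lem:transient}
Let $y$ be a plan, let $A=A(y(0))$, and let $S\subset C_A$ be nonempty and compact. There is $\delta>0$ such that $\rho^\phi(x,0)>r$ for every $\tau\in(0,\delta]$ and every signal $x$ with $x(t)\in S$ for $t\le\tau$ and $\|x(t)-y(t)\|\le\delta$ for $t\ge\tau$.
\end{lemma}
\begin{proof}
Put $\rho_0:=\rho^\phi(y,0)$ and $\omega:=(\rho_0-r)/2$. Let $L$ be a Lipschitz constant of $y$. If $t'\ge\tau$, $s\ge0$, and $|t'-s|\le\tau$, the signals $x(t'+\cdot)$ and $y(s+\cdot)$ are within $(1+L)\delta$. By Lemma~\ref{lem:cont}, for small $\delta$ we therefore have
\begin{equation}\label{eq:shift}
\rho^\psi(x,t')\ge\rho^\psi(y,s)-\omega
\end{equation}
for all such $t',s$ and all nodes $\psi$. We also take $\delta$ smaller than every positive endpoint of an interval in $\phi$. Choose $r'\in(r,\rho_0-\omega]$ such that $h\ge r'$ on $S$ for all predicates in $A$.

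Call a node $\psi$ \emph{good} if $\psi\in A$ and $\rho^\psi(y,0)\ge\rho_0$. The root is good. By \eqref{eq:H}, a good disjunction has a good child, and all immediate children of any other good node are good. We show by induction that $\rho^\psi(x,t)\ge r'$ for all good $\psi$ and $t\in[0,\tau]$. This is clear for predicates, conjunctions, and disjunctions.

Let $\psi=G_I\psi_1$ and $s\in I$. If $t+s\ge\tau$, then \eqref{eq:shift} gives $\rho^{\psi_1}(x,t+s)\ge\rho_0-\omega$. Otherwise $s<\tau$, so $0\in I$. Then $\psi_1$ is good and the induction hypothesis applies at $t+s$.

Let $\psi=F_I\psi_2$ or $\psi=\psi_1\U\psi_2$. For $s\in I$, put $t_1:=\max(t+s,\tau)$. Then $t_1\in t+I$, because $t+s<\tau$ implies $[0,\tau]\subseteq I$. Also $s\le t_1\le s+\tau$, so \eqref{eq:shift} gives
\[
\rho^{\psi_2}(x,t_1)\ge\rho^{\psi_2}(y,s)-\omega .
\]
In the until case, $\psi_1$ is good, so $\rho^{\psi_1}(x,t_2)\ge r'$ for $t_2\in[t,\tau]$. For $t_2\in[\tau,t_1]$, \eqref{eq:shift} gives
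\[
\rho^{\psi_1}(x,t_2)\ge\rho^{\psi_1}(y,\min(t_2,s))-\omega .
\]
In both cases, taking the supremum over $s\in I$ yields $\rho^\psi(x,t)\ge\min(r',\rho^\psi(y,0)-\omega)=r'$.
\end{proof}

\begin{theorem}\label{th:convex}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $\rho_{max}=\bar u=\infty$. Let $\phi$ be as in \eqref{eq:frag} with $D$ disjunction symbols, and suppose that $n\ge2$ or $D=0$. Then every compact set $K$ of feasible states is served by $D+1$ feedback laws.
\end{theorem}
\begin{proof}
Call $\rank A(x)$ the rank of $x$. For $k=0,\dots,D$ in turn, we construct one law that serves an open set $O_k$, in such a way that $O_0\cup\dots\cup O_k$ contains all states in $K$ of rank at most $k$. Step A splits the remaining states of rank $k$ into compact pieces. Step B contracts these pieces one after another, so that they do not collide. Step C analyzes the closed loop.

Step A: Let $Y$ be the set of states in $K$ that have rank at most $k$ and lie outside $O_0,\dots,O_{k-1}$. By Lemma~\ref{lem:rank}, the states in $K$ of rank greater than $k$ form a relatively open set, so $Y$ is compact. By the induction hypothesis, all its points have rank exactly $k$. If $Y$ is empty, take $O_k=\emptyset$.

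Otherwise, let $A_1,\dots,A_M$ be the distinct values of $A(\cdot)$ on $Y$. By Lemma~\ref{lem:rank},
\[
K_j:=Y\cap C_{A_j}=\{x\in Y\mid A(x)=A_j\}.
\]
These sets are relatively open and partition $Y$. Hence they are compact, and $K_i\cap C_{A_j}=\emptyset$ for $i\ne j$. If $D=0$, then $M=1$.

Cover $K_j$ by finitely many open cubes whose closures lie in $C_{A_j}$, and let $S_j$ be the interior of their convex hull. This is a bounded open polytope with $K_j\subset S_j$ and $\cl S_j\subset C_{A_j}$. Choose an open set $W_j\supset K_j$ whose closure lies in $S_j$ and misses $\cl S_i$ for all $i\ne j$. Choose a smooth $\chi_j:\R^n\to[0,1]$ that is $0$ on $K_j$ and $1$ outside $W_j$. Finally, pick $p_j\in K_j$ and a plan $y_j$ from $p_j$.

Step B: Let $\delta$ be such that Lemma~\ref{lem:transient} holds for all pairs $(y_j,\cl S_j)$. Choose $\tau\in(0,\delta]$ with $\|y_j(\tau)-p_j\|\le\delta/3$ for all $j$. Put $c_j:=p_j$ on $[0,\tau]$. After $\tau$, put $c_j:=y_j+p_j-y_j(\tau)+e_j$, with $e_j$ from Lemma~\ref{lem:sep} for $\eta=\delta/3$. If $M=1$, take $e_1=0$.

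Let $P_j:=S_j-p_j$. Choose $\gamma_\infty\in(0,1)$ so small that $p_j+\gamma_\infty P_j\subset W_j$, that $\gamma_\infty P_j$ lies in the ball of radius $\delta/3$ about the origin, and that the sets $c_j(t)+\gamma_\infty P_j$ are pairwise disjoint for all $t\ge\tau$.

Put $\Delta:=\tau/(2M+2)$ and $t_j:=2j\Delta$, so that $t_{M+1}=\tau$. Let $\gamma_j$ equal $1$ up to time $t_j+\Delta$, decrease linearly to $\gamma_\infty$ at time $t_{j+1}$, and remain constant afterwards. With $\theta_j(t):=(1+t)/(1+t_j)$, define
\[
\Omega_j:=\{(x,t)\text{ in the tube }(P_j,c_j,\gamma_j)\mid\chi_j(x)<\theta_j(t)\}.
\]
For $t\le\tau$, the section of $\Omega_j$ lies in $S_j$. It lies in $W_j$ for $t\le t_j$, since then $\theta_j\le1$, and also for $t\in[t_{j+1},\tau]$. The intervals $(t_j,t_{j+1})$ are disjoint, and $W_i\cap S_j=\emptyset$ for $i\ne j$. So the sections are pairwise disjoint up to time $\tau$. After $\tau$, they are disjoint by the choice of $\gamma_\infty$.

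On $\Omega_j$, define
\begin{equation}\label{eq:law2}
u:=u'+u'',\qquad u'':=-\frac{\hat g(x)^\top\nabla\chi_j(x)}{\theta_j(t)-\chi_j(x)},
\end{equation}
where $u'$ is the law \eqref{eq:law} of the $j$th tube. This is one feedback law on $\bigcup_j\Omega_j$. Let $O_k$ be the section of this union at time $0$. It is open and contains $Y$.

Step C: Consider a maximal solution in $\Omega_j$, and put $s(t):=\theta_j(t)-\chi_j(x(t))>0$. For $t\ge t_j+\Delta$, we have $s\ge\Delta/(1+t_j)$. Before that time the tube is constant with section $S_j$, and $\nabla\chi_j$ vanishes outside the compact set $\cl W_j\subset S_j$, on which $u'$ is bounded. Hence there are $k_0,k_1>0$ such that, almost everywhere on this initial interval,
\[
\dot s\ge\dot\theta_j-k_1\|\nabla\chi_j\|+\frac{k_0}{s}\|\nabla\chi_j\|^2\ge\dot\theta_j-\frac{k_1^2}{4k_0}\,s .
\]
Since $\dot\theta_j$ is a positive constant, $s$ is bounded away from zero on the whole interval of existence. Thus $u''$ is bounded.

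Apply Theorem~\ref{th:tube} with the bounded disturbance $w+gu''$, extended by zero if the interval of existence is finite. It shows that $u'$ is bounded and that, on bounded time intervals, the graph of the solution stays in a compact subset of the tube. Together with the bound on $s$, this shows that the solution exists for all times. It lies in $S_j$ up to time $\tau$ and within $\delta$ of $y_j$ afterwards. Lemma~\ref{lem:transient} gives $\rho^\phi(x,0)>r$.
\end{proof}

\begin{example}
The three-robot task simulated in \cite{source} has affine predicates and no disjunction. Its outermost operator is $F_{[7,10]}$, so every state is feasible as soon as one state is. For every attainable margin $r$, one continuous law therefore serves any given compact set of initial configurations. If the task is replaced by an arbitrary formula in the six coordinates, seven laws serve any compact set of feasible configurations.
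\end{example}

\section{Lower Bounds on the Number of Laws}\label{sec:lower}

We return to Example~\ref{ex:1}, with $\dot x=u+w$ as both the true and the nominal plant. From $x_0\in K$, move each coordinate linearly during $[0,1]$ to the nearer of $\pm2$, and stay there. This signal has robustness $1$. Hence all of $K$ is feasible if $0\le r<1<\rho_{max}$ and $\bar u>2\sqrt n$.

The lower bound holds for two classes of controllers that are larger than ours, and for the weaker objective $\rho^{\phi_D}(x,0)\ge0$.
\begin{enumerate}
\item[(a)] There are $k$ controllers, possibly dynamic and model-based. For each of them, the undisturbed state $x(1)$ is defined on an open set of initial states and depends continuously on $x_0$ there. A controller \emph{wins} a state in this set if the objective is met for $w=0$.
\item[(b)] There is one switched controller with $k$ modes. Mode $q$ is a feedback law $u_q$ on a domain $\Omega_q$ and is kept as long as $(x,t)\in\Omega_q$. The rule that selects the next mode depends only on $(q,x,t)$. Mode $q$ \emph{wins} $x_0$ if $(x_0,0)\in\Omega_q$ and the loop started in this mode meets the objective for every bounded $w$.
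\end{enumerate}

We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map $\Phi:[-2,2]^k\to\R^k$ has a zero if, for each $q$, we have $\Phi_q\le0$ on the face $x_q=-2$ and $\Phi_q\ge0$ on the face $x_q=2$.

\begin{theorem}\label{th:lower}
Let $1\le k\le D\le n$. In both cases (a) and (b), for every $z\in[-2,2]^{n-k}$ there is a state in $K$, with last $n-k$ coordinates equal to $z$, that is won by none of the $k$ controllers or modes. In particular, the set of such states has Hausdorff dimension at least $n-k$, and $\phi_D$ requires at least $D+1$ controllers or modes.
\end{theorem}
\begin{proof}
By \eqref{eq:hard}, the objective implies for each $q\le D$ that $x_q(1)\ne0$ and
\begin{equation}\label{eq:sign}
\pm x_q(1)>0\ \Longrightarrow\ \pm x_q(0)\ge-1 .
\end{equation}
For each $q\le k$, we construct disjoint open sets $U_q^\pm\subseteq\{\pm x_q>-2\}$ that together contain all states in $K$ won by the $q$th controller or mode.

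In case (a), let $U_q^\pm$ consist of the initial states with $\pm x_q(0)>-2$ for which the $q$th controller gives $\pm x_q(1)>0$. These sets are open by continuity, and they contain the won states by \eqref{eq:sign}.

In case (b), let $O$ be a connected component of the section of $\Omega_q$ at time $0$. We claim that $O$ cannot contain won states $p$ and $p'$ with $p_q=2$ and $p'_q=-2$. Otherwise, join them by a polygonal path in $O$. By compactness, the product of this path with some $[0,s]$, $0<s<1$, lies in $\Omega_q$. Parametrize the path as $\pi:[0,s]\to O$, from $p$ to $p'$. The bounded disturbance $\dot\pi-u_q(\pi,t)$ moves the state from $p$ to $p'$, while the disturbance $-u_q(p',t)$ holds it at $p'$. Set both to zero after time $s$. At time $s$, the two runs have the same state and mode, so they have a common continuation. By \eqref{eq:sign}, this continuation has both $x_q(1)>0$ and $x_q(1)<0$, which proves the claim.

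Now let $U_q^+$ be the union of the components that contain a won state with $x_q=2$, intersected with $\{x_q>-2\}$. Let $U_q^-$ be the union of the other components, intersected with $\{x_q<2\}$. By the claim, these sets have the required properties.

In both cases, define
\[
\Phi_q(x):=\dist(x,\R^n\setminus U_q^+)-\dist(x,\R^n\setminus U_q^-).
\]
This function is continuous, nonnegative on $\{x_q=2\}$, and nonpositive on $\{x_q=-2\}$. It vanishes exactly outside $U_q^+\cup U_q^-$. On the slice $[-2,2]^k\times\{z\}$, the Poincar\'e--Miranda theorem gives a common zero of $\Phi_1,\dots,\Phi_k$, and this state is not won. The states that are not won thus project onto $[-2,2]^{n-k}$, which gives the bound on the dimension.
\end{proof}

Feedback laws belong to class (a), and for $r\ge0$ a law wins every state that it serves. Combining Theorems~\ref{th:main}--\ref{th:lower} therefore settles Problem~\ref{pr:1} in the worst case.

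\begin{corollary}
Let $n\ge2$. The least number of feedback laws that suffices for all formulas and all compact sets of feasible states is $n+1$. For formulas as in Theorem~\ref{th:convex} with at most $D$ disjunctions, and $\rho_{max}=\bar u=\infty$, it is $\min(n,D)+1$. The dimension $n-k$ in Theorem~\ref{th:main} cannot be lowered for any $k\le n$.
\end{corollary}

\begin{remark}
The condition $n\ge2$ is needed. For $n=1$, let $K=\{1,\dots,M\}$ and
\[
\phi=\bigvee_{j=1}^M\Big(\big(|x-j|\le\tfrac13\big)\wedge G_{[1,2]}\big(|x+j|\le\tfrac13\big)\Big).
\]
The task reverses the order of the initial states, while the solutions of one scalar feedback law preserve it. Hence $M$ laws are needed if no switching is allowed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For fully actuated systems of dimension $n\ge2$, we showed that PPC can enforce any STL formula from any compact set of states at which it is feasible, and that $n+1$ memoryless laws suffice. With a known input matrix, the open-loop input budget is exceeded by no more than the size of the uncertainty. For negation-free formulas with convex predicates and only a lower robustness bound, each disjunction costs at most one additional law. Both counts are attained by formulas with affine predicates.

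The constructions encode the relevant past in the position of the plant, so they may use many thin tubes and they rely on exact state measurements. Bounds on the number and width of the tubes, and the number of laws needed under measurement noise, are left for future work.

\end{document}
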